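# Optimal Metrics for Ranking Imperfect Classifiers with Noisy Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Under diagonally-dominant class-conditional label noise, noisy accuracy ranks a perfect classifier first. We ask how well *any* metric can rank imperfect ones. The distortion of a metric is the largest factor by which the clean error of a preferred classifier can exceed that of a rejected one, when both errors are small. For four or more classes, every class prior and every dominance margin $\gamma$, we prove that the optimal distortion is
$$1+\Theta\big((1-\gamma)\min\{R_*-1,\,1/\gamma\}\big),$$
with absolute constants. Here $R_*$ is the harmonic mean of the two largest class probabilities divided by that of the two smallest. When no margin is prescribed, the optimum is exactly $R_*$, and a determinantal form of the Matthews correlation coefficient (MCC) attains it. For two classes, MCC has distortion one and is essentially the only continuous metric that does. For three or more classes of unequal sizes, no metric has distortion one, however mild the noise.

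## 1 Introduction

Model selection usually gives each candidate a score on a validation set and keeps the highest. P. Chen et al. (2021) justified using accuracy for this purpose when the labels are noisy: under diagonally-dominant noise, a perfect classifier maximizes noisy accuracy. Actual candidates are imperfect, and noise makes some of their mistakes look cheaper than others. If the diagonal dominates by a margin $\gamma$, the selected model can have up to $1/\gamma$ times the error of the best candidate.

In this paper, we ask *how much of this loss is due to accuracy, and how much is unavoidable for every metric*. Theorem 1 gives two metrics with better guarantees. Theorem 2 shows that one of them is exactly optimal over diagonally-dominant noise, for every prior on $K\ne3$ classes. Theorem 3 gives the order of the optimum at every margin. It yields a converse to the robustness of accuracy: *when the classes are sufficiently imbalanced, no metric improves on accuracy by more than a constant factor*. Theorem 4 characterizes binary MCC, and Theorem 5 is a validation bound.

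The lower bounds are our main contribution. We construct a cycle of confusion tables in which, under an admissible noise matrix, each table comes from a much better classifier than the next. A score cannot decrease all the way around a cycle.

## 2 Backgrounds

There are $K\ge2$ classes with prior $p_1\ge\dots\ge p_K>0$, and $D=\operatorname{diag}(p)$. The noisy label satisfies $\Pr[\tilde Y=j\mid Y=i]=T_{ij}$.

**Assumption 1.** Given $Y$, the noisy label is independent of the features $X$.

**Assumption 2.** For a given $\gamma\in[0,1)$, $T$ lies in the set $\mathcal T_\gamma$ of invertible stochastic matrices with $T_{ii}-T_{ij}>\gamma$ for all $j\ne i$.

The case $\gamma=0$ is ordinary diagonal dominance, with invertibility added. Singular matrices are treated in a remark after the proof of Theorem 2.

A classifier $h$ has a clean table and a noisy table,
$$J_{ij}(h)=\Pr[h(X)=i,Y=j],\qquad M_{ij}(h)=\Pr[h(X)=i,\tilde Y=j].$$
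Assumption 1 gives $M(h)=J(h)T$. The clean error is $\operatorname{err}(h)=\sum_{i\ne j}J_{ij}(h)$.

A **metric** is any function $\Phi$ of the noisy table, with values in $[-\infty,\infty)$. Examples are accuracy, F-scores, Cohen's kappa and mutual information. We assume neither continuity nor symmetry.

**Definition 1** (Distortion). Let $\mathcal S$ be a set of pairs $(p,T)$, and let $R\ge1$. A metric is *$R$-robust* on $\mathcal S$ if every compact $\mathcal C\subseteq\mathcal S$ has an $e_0>0$ such that
$$R\operatorname{err}(g)<\operatorname{err}(h)\le e_0\quad\Longrightarrow\quad\Phi(M(g))>\Phi(M(h))$$
for all problems with $(p,T)\in\mathcal C$ and all classifiers $g,h$. Its *distortion* is the infimum of such $R$. We write $\rho(p,\gamma)$ for the infimum, over all metrics, of the distortion on $\{p\}\times\mathcal T_\gamma$.

Thus a metric may be tailored to $p$ and $\gamma$, but not to $T$. We use the notation
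$$w_{\min}=\frac1{p_1}+\frac1{p_2},\quad w_{\max}=\frac1{p_{K-1}}+\frac1{p_K},\quad R_*=\frac{w_{\max}}{w_{\min}},\quad L=\frac{p_1}{p_K},\quad\Delta=1-\frac1L .$$

## 3 Related works

For accuracy, P. Chen et al. (2021) show that the noisy accuracy of $h$ falls short of that of a perfect classifier by $\sum_{i\ne j}J_{ij}(T_{jj}-T_{ji})$. Its distortion is therefore at most $1/\gamma$. Toner and Storkey (2024) show that noisy accuracy selects correctly from every candidate set only under uniform symmetric noise, and they bound its loss under asymmetric noise. Neither work gives a lower bound for other metrics.

For noise-invariant scores, Menon et al. (2015) show that binary balanced error keeps its ordering under noise. Xu et al. (2019), building on Kong (2020), prove the same for the determinant based mutual information $|\det M|$ (DMI). These orderings differ from the ordering by error. The closest work is Y. Chen et al. (2026), who score datasets through an unknown channel. Their Gram determinant, which here is the square of DMI, orders sufficiently small errors within a factor proportional to $L$. They also prove that no score preserves the exact error ordering over all diagonally-dominant misreports. We determine the optimal factor for each prior. It is at most $L$ and can be smaller by an unbounded ratio. Our lower bounds hold with vanishing errors and with a diagonally-dominant channel.

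The normalized determinant used below is not new. Its negative logarithm is the paralinear distance of Lake (1994), and Itai and Katz (2022) proposed it as a multi-class MCC. One step of our analysis compares a $\chi^2$ statistic with misclassification error, as in Meilă (2012). The idea that a closed improving path rules out a utility function comes from Ville's axiom in consumer theory (Hurwicz and Richter 1979).

One can also estimate $T$ from the features and correct for it (Patrini et al. 2017; de Juan et al. 2026). Such procedures, like those that examine several candidates jointly, use more than one model's table. Our lower bounds do not cover them.

## 4 Main results

### 4.1 Two metrics improve on accuracy

Define
$$\Psi(M)=\frac{|\det M|}{\sqrt{\prod_i(M\mathbf 1)_i\prod_j(M^\top\mathbf 1)_j}},\qquad \Phi_p(M)=p_K\ln|\det M|+\sum_i\Big(1-\frac{p_K}{p_i}\Big)M_{ii},$$
with $\Psi=0$ if a marginal vanishes. For $K=2$, $\Psi$ is the absolute value of MCC. It requires no knowledge of $p$ or $\gamma$.

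Call a classifier *$\tau$-accurate* if every class has clean precision and recall at least $1-\tau$.

**Theorem 1.** (i) Let $T$ be invertible, and let $g,h$ be $\tau$-accurate with $\tau<1/2$. If $\Psi(M(h))\ge\Psi(M(g))$, then
$$\operatorname{err}(h)\le\frac{R_*}{(1-\tau)(1-2\tau)}\operatorname{err}(g).$$
In particular, $\Psi$ has distortion at most $R_*$.

(ii) On $\{p\}\times\mathcal T_\gamma$, the distortion of $\Phi_p$ is at most $\big(\gamma+(1-\gamma)/L\big)^{-1}$.

All proofs are in Appendix A. Part (i) needs a restriction on the candidates because $\Psi$ cannot detect a permutation of the predicted labels.

As an example, take $p=(0.9,0.1)$ and $T=[0.55,0.45;\,0,1]$. Let $g$ err only on class 2 and $h$ only on class 1.

| | Clean error | Noisy accuracy | DMI | $\Psi$ |
|---|---|---|---|---|
| $g$ | **0.01** | 0.585 | 0.0446 | **0.311** |
| $h$ | 0.05 | **0.590** | **0.0468** | 0.262 |

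Accuracy and DMI both select the classifier with five times the error.

### 4.2 The limits of every metric

**Theorem 2.** (i) For $K\ge4$ and all $p,\gamma$,
$$\frac1{\rho(p,\gamma)}\le\frac1{R_*}+41\gamma .$$

(ii) For $K\ne3$, $\rho(p,0)=R_*$, and $\Psi$ attains this value.

(iii) For $K=3$, $1+\frac23(R_*-1)\le\rho(p,0)\le R_*$.

For $K\ge4$, the better of accuracy and $\Psi$ is therefore within a factor $42$ of optimal. Accuracy alone achieves this whenever $R_*\ge1/\gamma$.

The exact value also identifies which imbalance matters. If one class dominates and the others have equal sizes, then $R_*<2$, however large $L$ is. If two classes have probability $p_1$ and two others have probability $p_K$, then $R_*=L$.

Theorem 2(i) says nothing about mild noise. The next result covers the whole range.

**Theorem 3.** (i) For $K\ge3$ and all $p,\gamma$, we have $\rho(p,\gamma)\ge1+(1-\gamma)\Delta/240$.

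(ii) There is an absolute constant $c>0$ such that, for $K\ge4$ and all $p,\gamma$,
$$c\Lambda\le\rho(p,\gamma)-1\le4\Lambda,\qquad\text{where }\Lambda=(1-\gamma)\min\{R_*-1,\,1/\gamma\}$$
and $1/0=\infty$.

Thus, for $K\ge3$, *distortion one is attainable if and only if the classes are equally likely*. This remains true when $\gamma$ is close to $1$, so that almost all labels are correct.

### 4.3 Binary MCC is unique

For two classes $R_*=1$, so MCC has distortion one for all priors simultaneously. This property determines its ordering.

**Theorem 4.** Let $K=2$. Suppose a continuous real-valued metric $\Phi$ has distortion one on the set of all $(p,T)$ with $p$ positive, in either order, and $T\in\mathcal T_0$. Among tables with $M_{11}>M_{12}$, $M_{22}>M_{21}$ and given column sums, $\Phi$ is a strictly increasing function of MCC.

Fixing the column sums loses nothing, since all candidates on one problem share them.

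### 4.4 Validation with finitely many noisy samples

Standard concentration turns Theorem 1 into a validation bound.

**Theorem 5.** Fix $\tau$-accurate classifiers $h_1,\dots,h_m$, with $\tau\le1/4$. Let $\sigma>0$ be the least singular value of $T$. Let $\hat h$ maximize $\Psi$ of the empirical table on $n$ independent noisy samples. With probability at least $1-\delta$,
$$\operatorname{err}(\hat h)\le\frac{R_*\min_k\operatorname{err}(h_k)}{(1-\tau)(1-2\tau)}+\frac{8K\big(1+\sqrt{\ln(m/\delta)}\big)}{p_K\,\sigma\sqrt n}.$$

Conditioning of $T$ enters only the sampling term. On a small validation set, that term can outweigh the advantage of $\Psi$ over accuracy.

## 5 Conclusion

For four or more classes, two quantities govern how well a metric can rank accurate classifiers under unknown label noise: the margin $\gamma$ and the imbalance $R_*$. Accuracy has distortion at most $1/\gamma$, determinantal MCC has distortion at most $R_*$, and no metric beats the smaller value by more than a constant factor. With no prescribed margin, determinantal MCC is exactly optimal.

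For three classes our answer is incomplete. We determine $\rho(p,0)-1$ within a factor $3/2$, and we do not prove Theorem 3(ii).

## References

- Chen, P.; Ye, J.; Chen, G.; Zhao, J.; and Heng, P.-A. 2021. Robustness of accuracy metric and its inspirations in learning with noisy labels. *AAAI*. arXiv:2012.04193.
- Chen, Y.; Feng, S.; Kattuman, P.; and Yu, F.-Y. 2026. Data reliability scoring. *EC*. arXiv:2510.17085.
- de Juan, X.; Mazuelas, S.; Zhu, Y.; and Scott, C. 2026. Estimation of the label-noise transition matrix with performance guarantees via selective classification. arXiv:2609.39829.
- Hurwicz, L.; and Richter, M. K. 1979. Ville axioms and consumer theory. *Econometrica* 47.
- Itai, U.; and Katz, N. 2022. Goodness of fit metrics for multi-class predictor. arXiv:2208.05651.
- Kong, Y. 2020. Dominantly truthful multi-task peer prediction with a constant number of tasks. *SODA*.
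- Lake, J. A. 1994. Reconstructing evolutionary trees from DNA and protein sequences: paralinear distances. *PNAS* 91.
- Meilă, M. 2012. Local equivalences of distances between clusterings: a geometric perspective. *Machine Learning* 86.
- Menon, A. K.; van Rooyen, B.; Ong, C. S.; and Williamson, R. C. 2015. Learning from corrupted binary labels via class-probability estimation. *ICML*.
- Patrini, G.; Rozza, A.; Menon, A. K.; Nock, R.; and Qu, L. 2017. Making deep neural networks robust to label noise: a loss correction approach. *CVPR*.
- Toner, W.; and Storkey, A. 2024. Noisy early stopping for noisy labels. arXiv:2409.06830.
- Xu, Y.; Cao, P.; Kong, Y.; and Wang, Y. 2019. $\mathcal L_{\rm DMI}$: a novel information-theoretic loss function for training deep nets robust to label noise. *NeurIPS*.

## A Proofs

For a square matrix $F$, put
$$F^{\pm}=\sum_{i\ne j}\max(\pm F_{ij},0),\qquad \chi_R(F)=F^+-RF^- .$$
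Since $\chi_R(F)=\sum_{i\ne j}F_{ij}-(R-1)F^-$, this function is concave, Lipschitz and positively homogeneous for $R\ge1$.

Every nonnegative table with column sums $p$ is the clean table of a classifier: take $X=(Y,\zeta)$, with $\zeta$ independent and uniform on $[0,1]$.

**Lemma 1** (From curves to comparisons). Let $(p(t),T(t))_{0\le t\le1}$ be a $C^1$ curve in $\mathcal S$, with $T$ invertible and $p^\top T$ constant. Put $M(t)=D(t)T(t)$ and $F=\dot MT^{-1}$, and suppose $\inf_t\chi_R(F(t))>0$.

(i) If $\Phi$ is $R$-robust on $\mathcal S$ and continuous, then $\Phi(M(0))\ge\Phi(M(1))$.

(ii) If $p$ is constant and the curve is closed, then no metric is $R$-robust on $\mathcal S$. Here the curve need only be piecewise $C^1$.

*Proof.* Choose $\kappa>0$ with $(R-1)K(K-1)\kappa<\inf_t\chi_R(F)$. Let $E(t)$ have off-diagonal entries $\max(-F_{ij}(t),0)+\kappa$ and zero column sums. For $t_k=k/n$, define
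$$J_k=D(t_k)+\frac{E(t_k)}n,\qquad M_k=J_kT(t_k),\qquad J'_k=M_{k+1}T(t_k)^{-1}.$$
Both $J_k$ and $J'_k$ have column sums $p(t_k)$, because $p^\top T$ is constant. Uniformly in $k$,
$$J'_k=D(t_k)+\frac{E(t_k)+F(t_k)}n+o(1/n).$$
The off-diagonal entries of $E+F$ are $\max(F_{ij},0)+\kappa$. Hence, for large $n$, both tables are nonnegative. They belong to classifiers $g_k,h_k$ with
$$n\operatorname{err}(g_k)=F^-(t_k)+K(K-1)\kappa,\qquad n\operatorname{err}(h_k)=F^+(t_k)+K(K-1)\kappa+o(1).$$
So $R\operatorname{err}(g_k)<\operatorname{err}(h_k)=O(1/n)$. Under $T(t_k)$, their noisy tables are $M_k$ and $M_{k+1}$. The curve is compact, so for large $n$ every $R$-robust metric satisfies
$$\Phi(M_0)>\Phi(M_1)>\dots>\Phi(M_n).$$
Letting $n\to\infty$ proves (i). For a periodic $C^1$ curve we have $M_0=M_n$, a contradiction.

For a closed piecewise $C^1$ curve with $p$ constant, convolve $T$ with a narrow smooth probability density. We only use this case with $\mathcal S=\{p\}\times\mathcal T_\gamma$, and (ii) is asserted for piecewise $C^1$ curves only on such sets. Averaging preserves stochasticity, the margin and $p^\top T$, and a sufficiently narrow density preserves invertibility. The new $F$ is an average of old values of $F$, up to a uniformly small error. By concavity, $\chi_R(F)$ stays positive, so the periodic case applies. ∎

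Let $O_\theta$ denote the rotation of the plane by $\theta$.

**Lemma 2** (A four-leg loop). Let $\Gamma$ be a continuous, positively homogeneous function on $2\times2$ matrices, with $\Gamma(-I)>0$ and $\Gamma(\operatorname{diag}(-1,1))>0$. There is a closed piecewise smooth curve
$$N(t)=O_{\theta(t)}\operatorname{diag}(\alpha(t),\beta(t)),\qquad0<\theta<\pi/2,\quad\alpha,\beta>0,$$
with $\inf_t\Gamma(\dot NN^{-1})>0$. Each of $\alpha,\beta$ may be multiplied by any positive constant.

*Proof.* We have
$$\dot NN^{-1}=\dot\theta\,O_{\pi/2}+O_\theta\operatorname{diag}(\dot\alpha/\alpha,\dot\beta/\beta)O_\theta^\top,$$
which gives the last claim. By continuity, there are $\nu>0$ and $0<\theta_0<\theta_1<\pi/2$, near the two endpoints, such that $\Gamma$ is positive at
$$O_{\theta_0}\operatorname{diag}(-1,1+\nu)O_{\theta_0}^\top\quad\text{and}\quad O_{\theta_1}\operatorname{diag}(1+\nu,-1)O_{\theta_1}^\top .$$
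Starting at $\theta_0$, follow four legs, each for unit time.

| Leg | $\dot\theta$ | $\dot\alpha/\alpha$ | $\dot\beta/\beta$ |
|---|---|---|---|
| 1 | $0$ | $-\mu$ | $\mu(1+\nu)$ |
| 2 | $\theta_1-\theta_0$ | $-\mu\nu/2$ | $-\mu\nu/2$ |
| 3 | $0$ | $\mu(1+\nu)$ | $-\mu$ |
| 4 | $\theta_0-\theta_1$ | $-\mu\nu/2$ | $-\mu\nu/2$ |

Each column of rates sums to zero, so the curve closes. On legs 1 and 3, $\Gamma$ is positive by construction. On legs 2 and 4 it is positive for large $\mu$, because $\Gamma(-I)>0$. ∎

We apply Lemma 2 as follows. Let $S$ be stochastic, and let $U,V,Z$ be matrices with two columns satisfying
$$p^\top U=0,\qquad\mathbf 1^\top V=0,\qquad Z^\top S=0,\qquad Z^\top U=I.\tag{1}$$
Then $T=S+UNV^\top$ has unit row sums and constant $p^\top T$. Since $Z^\top T=NV^\top$,
$$F=D\dot TT^{-1}=DU(\dot NN^{-1})Z^\top.$$
We therefore take $\Gamma(H)=\chi_R(DUHZ^\top)$.

When a construction uses only some classes, the others are left noise-free. We then restrict $p$ and $D$ to the classes in use, without renormalizing.

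**Proof of Theorem 1.** (i) Write $J=J(h)$, $q=J\mathbf 1$ and $D_q=\operatorname{diag}(q)$. The row sums of $JT$ are $q$, so
$$\Psi(JT)=\Psi(J)\Psi(DT).$$
The second factor is positive and does not depend on $h$. Put
$$\ell(h)=-2\ln\Psi(J),\qquad e_w=\sum_{i\ne j}J_{ij}\Big(\frac1{p_i}+\frac1{p_j}\Big).$$
Since $w_{\min}\operatorname{err}(h)\le e_w\le w_{\max}\operatorname{err}(h)$, it suffices to prove, for every $\tau$-accurate $h$,
$$(1-\tau)e_w\le\ell(h)\le\frac{e_w}{1-2\tau}.\tag{2}$$

For the upper bound, let $I-P$ be stochastic with diagonal at least $1-\tau$. Row $i$ of $P^k$ sums to zero and has $\ell_1$ norm at most $2P_{ii}(2\tau)^{k-1}$. Thus $|(P^k)_{ii}|\le P_{ii}(2\tau)^{k-1}$, and
$$-\ln\det(I-P)=\sum_{k\ge1}\frac{\operatorname{tr}P^k}k\le\frac{1-\tau}{1-2\tau}\operatorname{tr}P.$$
Apply this to both factors in $\Psi(J)^2=\det(D_q^{-1}J)\det(D^{-1}J^\top)$. The two traces add up to $\sum_{i\ne j}J_{ij}(1/q_i+1/p_j)$. This is at most $e_w/(1-\tau)$, because $q_i\ge J_{ii}\ge(1-\tau)p_i$.

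For the lower bound, let $B=D_q^{-1/2}JD^{-1/2}$. Applying $-\ln x\ge1-x$ to the eigenvalues of $B^\top B$ gives
$$\ell(h)\ge K-\operatorname{tr}B^\top B=\sum_{i,j}\frac{J_{ij}}{p_j}\Big(1-\frac{J_{ij}}{q_i}\Big)=\sum_i\sum_{j\ne k}\frac{J_{ij}J_{ik}}{p_jq_i}.$$
Keep only the terms with $j=i$ or $k=i$, and use $J_{ii}/q_i\ge1-\tau$. This proves (2). A classifier with small error $e$ is $(2e/p_K)$-accurate, so the distortion claim follows.

(ii) Put $c_i=1-p_K/p_i\in[0,\Delta]$. Expanding $\ln\det J$ at $D$ gives, uniformly in $T$,
$$\Phi_p(DT)-\Phi_p(JT)=\sum_{i\ne j}J_{ij}\big[1-c_j(1-T_{jj})-c_iT_{ji}\big]+O(\operatorname{err}(h)^2).$$
Each bracket lies between $1-\Delta(1-\gamma)=\gamma+(1-\gamma)/L$ and $1$, which proves the claim. ∎

**Proof of Theorem 2.** (i) The claim is trivial for $\gamma\ge1/27$, so fix $s$ with $9\gamma<s\le1/3$. Use classes $1,2,K-1,K$, renamed $1,2,3,4$, and let
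$$S=\frac19\begin{pmatrix}3+2s&3+s&2-s&1-2s\\3-2s&3-s&2+s&1+2s\\1+2s&2+s&3-s&3-2s\\1-2s&2-s&3+s&3+2s\end{pmatrix}.$$
This matrix is positive and stochastic, with margin $s/9>\gamma$. Its rows lie on a line with direction $d=(2,1,-1,-2)^\top/9$. Put
$$a=\mathbf e_1-\mathbf e_2,\qquad b=\mathbf e_3-\mathbf e_4,\qquad y=\frac{p_1\mathbf e_1+p_2\mathbf e_2}{p_1+p_2}-\frac{p_3\mathbf e_3+p_4\mathbf e_4}{p_3+p_4}.$$
Then $a^\top S=b^\top S=2sd^\top$ and $y^\top S=\lambda d^\top$, where
$$\lambda=1+s\frac{p_1-p_2}{p_1+p_2}-s\frac{p_3-p_4}{p_3+p_4}\ge\frac23 .$$
Let $\epsilon=2s/\lambda\le3s\le1$, and define
$$U=\Big[\frac{D^{-1}a}{w_{\min}},\ \frac{D^{-1}b}{w_{\max}}\Big],\qquad Z=[a-\epsilon y,\ b-\epsilon y].$$
Let the columns of $V$ be a basis of $\{\mathbf 1,d\}^\perp$. Since $y^\top U=0$, conditions (1) hold.

For invertible $N$, the row space of $T=S+UNV^\top$ contains the rows of $V^\top$, because $Z^\top T=NV^\top$. It therefore also contains the rows of $S$, and so has dimension four. Hence $T\in\mathcal T_\gamma$ for every sufficiently small invertible $N$.

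The matrices $P=-a(a-\epsilon y)^\top$ and $Q=-b(b-\epsilon y)^\top$ occupy disjoint rows. Reading off their entries gives
$$P^+=2+2\epsilon y_2,\qquad Q^+=2+2\epsilon|y_3|,\qquad P^-=Q^-=\epsilon.$$
For $H=-I$ and $H=\operatorname{diag}(-1,1)$, the matrix $F=DUHZ^\top$ equals $P/w_{\min}\pm Q/w_{\max}$. In both cases,
$$F^+\ge\frac2{w_{\min}},\qquad F^-\le\frac{\epsilon}{w_{\min}}+\frac{2+2\epsilon}{w_{\max}},\qquad\text{so}\qquad\frac{F^-}{F^+}\le\frac1{R_*}+\frac{9s}2 .$$
If $R\ge1$ and $1/R>1/R_*+9s/2$, Lemma 2 supplies a loop, which we scale to lie in $\mathcal T_\gamma$. By Lemma 1(ii), no metric is $R$-robust. Let $s\downarrow9\gamma$.

(ii) For $K\ge4$, combine (i) with Theorem 1(i). For $K=2$, we have $R_*=1$ and Theorem 1(i) suffices.

(iii) Take $S=\mathbf 1\mathbf 1^\top/3$, $Z=[\mathbf e_1-p,\ \mathbf e_3-p]$ and
$$U=\begin{pmatrix}1&0\\-p_1/p_2&-p_3/p_2\\0&1\end{pmatrix},\qquad V=\begin{pmatrix}1&-1\\-2&0\\1&1\end{pmatrix}.$$
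Conditions (1) hold, and the same row-space argument shows that $T$ is invertible.

Let $v,v'$ be the columns of $V$, and let $N$ be as in Lemma 2. The first and third rows of $T-S$ are
$$\alpha\cos\theta\,v-\beta\sin\theta\,v'\qquad\text{and}\qquad\alpha\sin\theta\,v+\beta\cos\theta\,v'.$$
They have strict maxima in positions 1 and 3. The second row is $-\alpha(p_1\cos\theta+p_3\sin\theta)v/p_2+O(\beta)$, which has its strict maximum in position 2 when $\beta/\alpha$ is small. So the loop lies in $\mathcal T_0$ after we scale down $\beta$, and then both $\alpha$ and $\beta$.

For $H=-I$, we get $F=pp^\top-D$, whose off-diagonal entries are positive. For $H=\operatorname{diag}(-1,1)$, we get
$$F=\begin{pmatrix}*&p_1p_2&p_1p_3\\p_1p_2+2p_1p_3&*&-p_2p_3-2p_1p_3\\-p_1p_3&-p_2p_3&*\end{pmatrix}.$$
Lemmas 1 and 2 give
$$\rho(p,0)\ge\frac{F^+}{F^-}=1+\frac{2(1/p_3-1/p_1)}{2/p_1+3/p_2}\ge1+\frac23(R_*-1).$$
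The upper bound is Theorem 1(i). ∎

*Remark (singular noise).* In part (i), $PS=0$ and the columns of $P$ sum to zero. Let $E$ have off-diagonal entries $\max(-P_{ij},0)$ and zero column sums. For small $t>0$, the clean tables $D+tE$ and $D+t(E+P)$ give the same noisy table under $S$. Their errors have ratio at least $2/\epsilon$. If singular matrices are admitted, every metric therefore has distortion at least $2/(27\gamma)$, for $K\ge4$ and $0<\gamma<1/27$. Accuracy is then optimal up to a constant factor for every prior.

**Proof of Theorem 3.** (i) Assume $\Delta>0$. Use classes $1,2,K$, renamed $1,2,3$. Put $\eta=1-\gamma$, $r=\eta/60$ and $W=p_3D^{-1}$, so that $1-\Delta=W_{11}\le W_{22}\le W_{33}=1$. Let
$$A=\begin{pmatrix}0&1&-1\\-1&0&1\\1&-1&0\end{pmatrix},\quad B=\begin{pmatrix}-1&-1&2\\-1&2&-1\\2&-1&-1\end{pmatrix},\quad S=\Big(1-\frac{3\eta}8\Big)I+\frac\eta8\mathbf 1\mathbf 1^\top,$$
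and consider the closed curve
$$T(t)=e^{WC(t)}S,\qquad C(t)=r(A\cos t+B\sin t).$$
The rows and columns of $C$ sum to zero, so $T\mathbf 1=\mathbf 1$ and $p^\top T$ is constant. In Frobenius norm, $\|C\|,\|\dot C\|\le5r$. Since $S$ has operator norm one, each entry of $T-S$ has absolute value at most $e^{5r}-1\le\eta/10$. Thus $T$ is positive and invertible, with margin at least $1-3\eta/8-\eta/5>\gamma$.

Write $\{P,Q\}=PWQ-QWP$. Then $\|\{P,Q\}\|\le2\|P\|\|Q\|$ and
$$\operatorname{tr}\{P,Q\}=\sum_{i,j}P_{ij}Q_{ji}(W_{jj}-W_{ii}),\qquad|\operatorname{tr}\{P,Q\}|\le\Delta\|P\|\|Q\|.$$
The standard series for the derivative of a matrix exponential gives
$$F=D\dot TT^{-1}=p_3\sum_{k\ge0}\frac{G_k}{(k+1)!},\qquad G_0=\dot C,\quad G_{k+1}=\{C,G_k\}.$$
Here $\operatorname{tr}G_0=0$, and $G_1=r^2\{A,B\}$ has trace $-6\Delta r^2$. Moreover $\|G_k\|\le5r(10r)^k$, and $|\operatorname{tr}G_k|\le25\Delta r^2(10r)^{k-1}$ for $k\ge1$. The entries of $F$ sum to zero and $10r\le1/6$, so
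$$F^+-F^-=-\operatorname{tr}F\ge p_3\Delta r^2\Big(3-25\sum_{k\ge2}\frac{6^{1-k}}{(k+1)!}\Big)\ge2p_3\Delta r^2.$$
In particular $F^-\le F^+$, and hence
$$F^-\le\tfrac12(F^++F^-)\le\tfrac{\sqrt6}2\|F\|\le\tfrac{\sqrt6}2\cdot5e^{1/6}p_3r\le8p_3r.$$
Thus $\inf_t\chi_R(F)>0$ whenever $R-1<\Delta r/4$. Lemma 1(ii) proves the claim.

(ii) Put $z=\min\{R_*-1,1/\gamma\}$. The definitions give $\Delta/2\le1-1/R_*\le\Delta$.

For the lower bound, if $z\ge84$, Theorem 2(i) gives $\rho\ge z/42$, so $\rho-1\ge z/84$. If $z<84$, then $\Delta\ge z/(z+1)\ge z/85$, and part (i) applies. We may take $c=1/20400$.

For the upper bound, if $\gamma\le1/2$, Theorem 1 gives $\rho-1\le z\le2\Lambda$. If $\gamma>1/2$, Theorem 1(ii) gives $\rho-1\le2(1-\gamma)\Delta$, and $\Delta\le\min\{2(R_*-1),1\}\le2z$. ∎

**Proof of Theorem 4.** Fix column sums $(r,1-r)$. Each table in question is uniquely $DT$ with $T\in\mathcal T_0$. Write $T_{11}=r+x$ and $T_{21}=r-y$. The tables correspond to the rectangle
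$$\max(0,\tfrac12-r)<x\le1-r,\qquad\max(0,r-\tfrac12)<y\le r,$$
on which
$$p=\frac{(y,x)}{x+y},\qquad\mathrm{MCC}=\sqrt{\frac{xy}{r(1-r)}}.$$
Along a curve, $F=\dot D+D\dot TT^{-1}$ has
$$F_{12}=-p_1p_2\,\dot x/x,\qquad F_{21}=-p_1p_2\,\dot y/y.$$

Suppose $\mathrm{MCC}(M)>\mathrm{MCC}(M')$. Join $M$ to $M'$ by a straight segment in the coordinates $(\ln x,\ln y)$. Along it, $(F_{12},F_{21})$ is a positive multiple of a fixed vector with positive sum. Hence $\inf\chi_R(F)>0$ for some $R>1$, and Lemma 1(i) gives $\Phi(M)\ge\Phi(M')$.

If the two MCC values are equal, decrease $x$ slightly in either table and use continuity to get $\Phi(M)=\Phi(M')$. So $\Phi$ is a nondecreasing function of MCC.

Suppose this function is constant on an open interval of MCC values, and choose $DT$ with MCC in that interval. Under $(p,T)$, a perfect classifier then ties with classifiers of arbitrarily small positive error. This contradicts robustness. ∎

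**Proof of Theorem 5.** For each candidate, the empirical table satisfies $\mathbb E\|\hat M-M\|^2\le1/n$ in Frobenius norm. Changing one sample moves $\hat M$ by at most $\sqrt2/n$. By McDiarmid's inequality and a union bound, with probability at least $1-\delta$ all candidates satisfy
$$\|\hat M-M\|\le\xi:=\frac{1+\sqrt{\ln(m/\delta)}}{\sqrt n}.$$
Put $u=2K\xi/(p_K\sigma)$. The claimed additive term is $4u$, so we may assume $u\le1/2$.

The off-diagonal sums of row $i$ and column $i$ of $J$ are each at most $\tau J_{ii}/(1-\tau)$. Gershgorin's theorem for $(J+J^\top)/2$ gives $\sigma_{\min}(J)\ge(1-2\tau)p_K$. Hence $\sigma_{\min}(M)\ge p_K\sigma/2$.

By Weyl's inequality, the absolute relative changes of the singular values of $M$ sum to at most $u$. The same holds for the row sums, since their total absolute change is at most $K\xi$, while $q_i\ge3p_K/4$ and $\sigma\le1$. The empirical column sums are common to all candidates.

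Using $|\ln(1+x)|\le2|x|$ for $|x|\le1/2$, we find that $-2\ln\Psi(\hat M(h))$ is within $6u$ of $\ell(h)$ plus a common constant. Therefore $\ell(\hat h)\le\min_k\ell(h_k)+12u$. The result follows from (2) and $(1-\tau)w_{\min}\ge3$. ∎
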